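## MAXIMAL CLARKE SUBDIFFERENTIALS ARE GENERIC OR IMPOSSIBLE UNDER STAR-SHAPED ELLIPTIC HESSIAN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be a closed set of symmetric matrices, star-shaped about $0$ and stable under adding positive semidefinite matrices. On a bounded convex domain in $R^n$, $n\ge2$, consider the Lipschitz viscosity subsolutions of $\nabla^2f\in F$ with gradient in a convex body $C$. We show that either the generic such function has Clarke subdifferential $C$ everywhere, or none does. For a cone $F$, the first case occurs exactly when $F$ forces convexity in no direction. For rotation invariant $F$, an integral test decides. For $n\ge3$ we also construct $W^{2,n}$ solutions of uniformly elliptic equations with measurable coefficients whose Clarke subdifferential is identically $C$.

### 1. INTRODUCTION AND DEFINITIONS

Our setting is Euclidean space $R^n$ with $n\ge2$. We write $B_r(x)$ for the open ball and put $B_r:=B_r(0)$. The set $A\subset R^n$ is always nonempty, bounded, open and convex, and $C$ is a *convex body*, that is, a compact convex set with nonempty interior. The symmetric $n\times n$ matrices form the space $\mathbb S^n$. For a unit vector $e$ we put $\Pi_e:=I-e\otimes e$.

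The *Clarke subdifferential* of a locally Lipschitz function $f$ is given by [7, Theorem 2.5.1]:

$$(1)\qquad \partial_cf(x)=\operatorname{conv}\{\lim\nabla f(x_k)\mid x_k\to x,\ f\text{ is differentiable at }x_k\}.$$

Its support function is $f^0(x;v):=\limsup_{y\to x,\,t\downarrow0}(f(y+tv)-f(y))/t$. The *Dini subdifferential* $\partial_-f(x)$ consists of those $p$ for which

$$f(y)\ge f(x)+\langle p,y-x\rangle-o(|y-x|).$$

The *approximate subdifferential* $\partial_af(x)$ consists of the limits of sequences $p_k\in\partial_-f(x_k)$ with $x_k\to x$. It has closed graph, and $\partial_-f\subset\partial_af\subset\partial_cf$.

For a nonempty compact convex set $C'$ with support function $\sigma_{C'}$, let

$$\mathcal N_{C'}:=\{f:A\to R\mid f(x)-f(y)\le\sigma_{C'}(x-y)\text{ for all }x,y\in A\}.$$

This space is complete in the metric $\rho(f,g):=\sup_A|f-g|$. Jouini [11] constructed a function with $\partial_cf\equiv C$. Borwein and Wang [5] proved, in every separable Banach space, that such functions are residual in $\mathcal N_C$. Later work treats approximate subdifferentials [4], porosity [6] and linear subspaces of such functions [8]. These results place no condition on second derivatives. Convex functions lie at the other extreme, since their subdifferentials are minimal [3].

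To interpolate between the two extremes we use the framework of Harvey and Lawson [9]. Call a nonempty closed set $F\subset\mathbb S^n$ *admissible* if

$$tM+N\in F\quad\text{whenever }M\in F,\ 0\le t\le1\text{ and }N\text{ is positive semidefinite}.$$

A continuous function $f$ on an open set is *$F$-subharmonic* if $\nabla^2\varphi(x)\in F$ whenever $\varphi$ is $C^2$ near $x$ and $f-\varphi$ has a local maximum at $x$. Suitable choices of $F$ give the convex, the subharmonic, the plurisubharmonic, or all continuous functions.

The purpose of this note is to find where, along this scale, the theorem of [5] stops being true. Theorem 1 attaches to each admissible $F$ a linear subspace $W(F)$, and shows that the generic subdifferential, at each point of differentiability, is a whole slice of $C$ parallel to $W(F)$. Theorems 2 and 3 compute $W(F)$ for admissible cones and for rotation invariant admissible sets. In the second case there is a sharp threshold: on one side maximal subdifferentials are generic, and on the other every locally Lipschitz $F$-subharmonic function is lower-$C^1$. Theorem 4 treats uniformly elliptic equations in dimension $n\ge3$.

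### 2. MAIN RESULTS

Throughout this section $F$ is admissible. The following facts are standard. For maxima and limits see [9, Section 4]. The others follow from the definition, after smoothing in the case of a convex summand.

**Lemma 1.** *Being $F$-subharmonic is a local property, and a $C^2$ function has it exactly when its Hessian takes values in $F$. The property is preserved by translations, the substitution $x\mapsto-x$, multiplication by $t\in[0,1]$, addition of a convex function, finite maxima and locally uniform limits.*

Hence

$$\mathcal N_C(F):=\{f\in\mathcal N_C\mid f\text{ is }F\text{-subharmonic}\}$$

is nonempty and complete under $\rho$. Let $\mathcal N_C^\circ(F)$ consist of those members that lie in $\mathcal N_{C'}$ for some compact convex $C'\subset\operatorname{int}C$.

Call $z\in R^n$ a *jump* of $F$, with constant $K$, if for every $\varepsilon\in(0,1)$ there are $r\in(0,\varepsilon)$ and a $K$-Lipschitz $F$-subharmonic function $u$ on $B_r$ such that

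$$(2)\qquad u(0)=0,\qquad z\in\partial_-u(0),\qquad u\le\varepsilon r\ \text{ on }B_r.$$

If $z$ is a jump then so is $-z$, by Lemma 1. Define $W(F)$ to be the linear span of the jumps.

The perturbation used in [5] involves a minimum of two functions, which need not be $F$-subharmonic. The next lemma replaces it by one that uses only maxima.

**Lemma 2.** *Let $g\in\mathcal N_C^\circ(F)$, $x\in A$, $p\in\partial_-g(x)$ and $q\in(p+W(F))\cap\operatorname{int}C$. Then $g$ is a uniform limit of functions $h\in\mathcal N^\circ_C(F)$ with $q\in\partial_-h(x)$.*

*Proof.* We may take $x=0$. Let $g\in\mathcal N_{C'}$ with $C'\subset\operatorname{int}C$.

(a) Suppose first that $q=p+tz$, where $z$ is a jump with constant $K$, $0<t\le1$ and $\overline B_{tK}(p)\subset\operatorname{int}C$. Put $l(y):=g(0)+\langle p,y\rangle$. Take $\alpha\in(0,1)$ so small that $C'+\overline B_{4\alpha}\subset\operatorname{int}C$. Then take $\varepsilon\in(0,\alpha)$ such that $B_\varepsilon\subset A$ and $g(y)\ge l(y)-\alpha|y|$ on $B_\varepsilon$. With $r$ and $u$ as in (2), set

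$$g_1:=g+4\alpha|\cdot|\ \text{ on }A,\qquad g_2:=l+tu+\alpha r\ \text{ on }B_r.$$

On $B_r$ we have $g_1\ge l+3\alpha|\cdot|$ and $g_2\le l+2\alpha r$. Thus $g_1(y)>g_2(y)$ for $2r/3<|y|<r$. Define $h:=\max\{g_1,g_2\}$ on $B_r$ and $h:=g_1$ elsewhere. By Lemma 1, $h$ is $F$-subharmonic.

Let $C''$ be the convex hull of $(C'+\overline B_{4\alpha})\cup\overline B_{tK}(p)$, a compact subset of $\operatorname{int}C$. The inequality defining $\mathcal N_{C''}$ holds for $g_1$ and $g_2$, so it holds locally for $h$. Subdividing segments of $A$ gives $h\in\mathcal N_{C''}$. Also $0\le h-g\le4\alpha\operatorname{diam}A$, and $\alpha$ may be arbitrarily small. Since $g_2(0)>g_1(0)$, we have $h=g_2$ near $0$, and so $p+tz\in\partial_-h(0)$.

(b) In general, write $q-p=\sum_{i=1}^mc_iz_i$, where $c_i>0$ and the $z_i$ are jumps with a common constant $K$. Go from $p$ to $q$ in $N$ rounds, each made of the steps $(c_i/N)z_i$, $1\le i\le m$. Every intermediate point is within $O(1/N)$ of the segment $[p,q]$, which lies in $\operatorname{int}C$ because $p\in C'$. For large $N$, part (a) therefore applies to each of the $mN$ steps in turn. □

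**Theorem 1.** *Let $F$ be admissible.*

*(i) If $f$ is locally Lipschitz and $F$-subharmonic on an open set, then $\partial_cf(x)\subset\nabla f(x)+W(F)$ at every point $x$ of differentiability.*

*(ii) For every convex body $C$, the functions $f$ that satisfy*

$$\partial_af(x)=\partial_cf(x)=C\cap(\nabla f(x)+W(F))$$

*at each of their points of differentiability form a residual set in $(\mathcal N_C(F),\rho)$.*

*Proof.* (a) To prove (i), let $p:=\nabla f(x)$, and suppose that $x_k\to x$ and $q_k:=\nabla f(x_k)\to q$. Put $r_k:=|x_k-x|+1/k$ and

$$u_k(y):=f(x_k+y)-f(x_k)-\langle p+q_k-q,y\rangle\qquad(y\in B_{r_k}).$$

For large $k$ these functions are $F$-subharmonic with a common Lipschitz constant, and $u_k(0)=0$, $\nabla u_k(0)=q-p$. Differentiability at $x$ gives $\sup|u_k|=o(r_k)$. So $q-p$ is a jump, and (i) follows from (1).

(b) Let $U$ and $V$ run through countable bases of $A$ and $R^n$. Let $G_{U,V}$ be the interior, in $\mathcal N_C(F)$, of

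$$\{f\mid\partial_-f(y)\cap V\ne\emptyset\text{ for some }y\in U\}.$$

The boundary of an open set is nowhere dense. Hence the functions lying on the boundary of no $G_{U,V}$ form a residual set $G$.

(c) Let $f\in\mathcal N_C(F)$ be differentiable at $x$, let $q\in C\cap(\nabla f(x)+W(F))$, and suppose $x\in U$ and $q\in V$. We claim that $f$ is in the closure of $G_{U,V}$.

Fix $c\in\operatorname{int}C$, and for small $t>0$ put

$$f_t:=(1-t)f+t\langle c,\cdot\rangle,\qquad q_t:=(1-t)q+tc.$$

Then $f_t\in\mathcal N_C^\circ(F)$, $q_t\in V\cap\operatorname{int}C$ and $q_t-\nabla f_t(x)\in W(F)$. Lemma 2 gives $h\in\mathcal N_C^\circ(F)$, as close to $f_t$ as we wish, with $q_t\in\partial_-h(x)$.

For small $\alpha>0$ the function $h_\alpha:=h+\alpha|\cdot-x|$ lies in $\mathcal N_C(F)$, and $h_\alpha-\langle q_t,\cdot\rangle$ has a strict local minimum at $x$. If $g$ is uniformly close enough to $h_\alpha$, then $g-\langle q_t,\cdot\rangle$ has a local minimum at some $y\in U$, so that $q_t\in\partial_-g(y)$. Thus $h_\alpha\in G_{U,V}$. Since $f_t\to f$ as $t\downarrow0$, the claim follows.

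(d) If in addition $f\in G$, then (c) gives $f\in G_{U,V}$ for all such $U$ and $V$. Hence $q\in\partial_af(x)$. Together with (i) and the inclusions $\partial_af\subset\partial_cf\subset C$, this proves (ii). □

**Corollary 1.** *For admissible $F$ the following are equivalent:*

*(i) $W(F)=R^n$;*

*(ii) some locally Lipschitz $F$-subharmonic function has a point of differentiability at which its Clarke subdifferential has nonempty interior;*

*(iii) for every $A$ and every convex body $C$, the set $\{f\in\mathcal N_C(F)\mid\partial_af\equiv\partial_cf\equiv C\text{ on }A\}$ is residual.*

*Proof.* Points of differentiability are dense by Rademacher's theorem, and $\partial_af$ has closed graph. So (i) implies (iii) by Theorem 1(ii). Baire's theorem shows that (iii) implies (ii), and Theorem 1(i) shows that (ii) implies (i). □

It remains to decide which case occurs. For a cone $F$ let

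$$D(F):=\{e\in R^n\mid |e|=1\text{ and }\langle Me,e\rangle\ge0\text{ for all }M\in F\}.$$

If $e\in D(F)$, every $F$-subharmonic function is convex on the segments parallel to $e$ in its domain [9, Appendix A].

We shall use a logarithmic cutoff. Fix a smooth $\zeta:R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $L\ge1$ put $\zeta_L(x):=\zeta(-L^{-1}\log|x|)$ and $\zeta_L(0):=1$. Then $\zeta_L=1$ near $0$, $\zeta_L(x)=0$ for $|x|\ge\exp(-L)$, and uniformly in $x$,

$$(3)\qquad |x|\,|\nabla\zeta_L(x)|+|x|^2|\nabla^2\zeta_L(x)|=O(1/L).$$

**Theorem 2.** *If $F$ is an admissible cone, then $W(F)=D(F)^\perp$. In particular, the conditions of Corollary 1 hold if and only if $D(F)$ is empty.*

*Proof.* (a) Let $e\in D(F)$, let $z$ be a jump, and let $u$ satisfy (2). By convexity, $s\langle z,e\rangle\le u(se)\le\varepsilon r$ for $|s|<r$. Hence $|\langle z,e\rangle|\le\varepsilon$ for every $\varepsilon$, and $W(F)\subset D(F)^\perp$.

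(b) If $e$ is a unit vector outside $D(F)$, then $\Pi_e\in\operatorname{int}F$. Indeed, choose $M\in F$ with $\langle Me,e\rangle<0$. For large $k$ the matrix $k\Pi_e-M$ is positive definite. So $k\Pi_e$ is an interior point of the cone $F$.

(c) Let $z\in D(F)^\perp$ be a unit vector and let $\varepsilon\in(0,1)$. Put $\delta:=\varepsilon/4$, $r:=\varepsilon/2$, and

$$v(x):=\delta|x|+\zeta_L(x)\langle z,x\rangle,\qquad u(x):=\max\{2\delta|x|,\,v(x)\}.$$

For $x\ne0$ and $e=x/|x|$, (3) gives

$$|x|\nabla^2v(x)=\delta\Pi_e+O(1/L).$$

By (b), the matrices $\delta\Pi_e$ with $\langle z,e\rangle\ge\delta/2$ form a compact subset of $\operatorname{int}F$. For large $L$ it follows that $v$, and hence $u$, is $F$-subharmonic on the open set $\{\langle z,x\rangle>\delta|x|/2\}$. On the open set $\{\langle z,x\rangle<\delta|x|\}$ we have $u=2\delta|\cdot|$. Near the origin $u$ is convex. Thus $u$ is $F$-subharmonic on $R^n$.

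Clearly $u(0)=0$ and $z\in\partial_-u(0)$. For large $L$ the function $u$ is $2$-Lipschitz, and $u\le2\delta r+\exp(-L)\le\varepsilon r$ on $B_r$. So $z$ is a jump. □

**Corollary 2.** *Let $C$ be a convex body. The generic function has $\partial_af\equiv\partial_cf\equiv C$ in each of the following closed subsets of $\mathcal N_C$:*

*(i) the subharmonic functions;*

*(ii) the plurisubharmonic functions, when $R^n=\mathbb C^m$;*

*(iii) the $k$-convex functions, for $1\le k<n$, where $F$ consists of the matrices whose eigenvalues have nonnegative elementary symmetric functions of degrees $1,\dots,k$.*

*Proof.* Each of these cones contains $\Pi_e-\mu\,e\otimes e$ for all unit vectors $e$ and small $\mu>0$. Hence $D(F)=\emptyset$. □

For $F=\mathbb S^n$, Theorem 2 returns the theorem of [5] for convex bodies in $R^n$; compare [4] for the approximate subdifferential. For separately convex functions it gives $W(F)=\{0\}$. This is the known fact that their gradient is continuous relative to the set where it exists (see [1]). All intermediate dimensions occur as well.

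**Example 1.** Consider the subharmonic functions that are convex in each of the first $k$ variables. Here $F=\{M\mid\operatorname{tr}M\ge0,\ M_{ii}\ge0\text{ for }i\le k\}$. The matrix $\Pi_e$ is interior to $F$ unless $e=\pm e_i$ with $i\le k$, so $D(F)=\{\pm e_1,\dots,\pm e_k\}$. The generic $f\in\mathcal N_C(F)$ therefore satisfies

$$\partial_cf(x)=\{q\in C\mid q_i=\partial f(x)/\partial x_i\text{ for }i\le k\}$$

wherever it is differentiable.

Sets that are not cones allow a much closer approach to convexity. Call $F$ *isotropic* if, for all real $\lambda$ and $\mu$, membership of $\lambda\Pi_e-\mu\,e\otimes e$ in $F$ does not depend on the unit vector $e$. Rotation invariant sets are isotropic. Put

$$\psi(\lambda):=\sup\{\mu\mid\lambda\Pi_e-\mu\,e\otimes e\in F\}\in[0,\infty]\qquad(\lambda>0).$$

This function, and its use in describing radial subsolutions, come from Harvey and Lawson [10]. They show that its behaviour at $0$ governs the strong maximum principle. Here its behaviour at infinity is what matters.

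Recall that $f$ is *lower-$C^1$* if it is locally the maximum of a compactly indexed family of $C^1$ functions, with values and gradients jointly continuous.

**Theorem 3.** *Let $F$ be admissible and isotropic, and let $J:=\int_1^\infty\psi(\lambda)\lambda^{-2}\,d\lambda$.*

*(i) If $J=\infty$, then $W(F)=R^n$. Hence, for every convex body $C$, the generic $f\in\mathcal N_C(F)$ has $\partial_af\equiv\partial_cf\equiv C$.*

*(ii) If $J<\infty$, then $W(F)=\{0\}$, and every locally Lipschitz $F$-subharmonic function is lower-$C^1$.*

*Proof.* (a) Admissibility shows that $\psi$ is nondecreasing and that $\eta(\lambda):=\psi(\lambda)/\lambda$ is nonincreasing. So $\eta$ is either identically infinite, or finite and continuous. Also $J=\int_0^1\eta(1/\tau)\,d\tau/\tau$.

Let $s$ be continuous and positive on $[0,\infty)$ and $C^1$ on $(0,\infty)$. The function $x\mapsto\int_0^{|x|}s$ has Hessian $(s(\tau)/\tau)\Pi_e+s'(\tau)\,e\otimes e$ at $x=\tau e$, $\tau>0$. This matrix lies in $F$ exactly when

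$$(4)\qquad -\frac{s'(\tau)}{s(\tau)}\le\frac1\tau\,\eta\Big(\frac{s(\tau)}\tau\Big).$$

(b) Suppose $J=\infty$. Let $\varepsilon\in(0,1)$ and $r:=\varepsilon/2$. Choose a continuous function $a\ge0$, compactly supported in $(0,\varepsilon r/2)$, with $a(\tau)\le\eta(1/\tau)/\tau$ and $\int a=\log(2/\varepsilon)$. Put

$$s(\tau):=\exp\Big(-\int_0^\tau a\Big),\qquad u(x):=\int_0^{|x|}s.$$

Since $s\le1$ and $\eta$ is nonincreasing, (4) holds for all $\tau>0$. Near the origin $u=|\cdot|$. So $u$ is $F$-subharmonic and $1$-Lipschitz. As $s=\varepsilon/2$ beyond $\varepsilon r/2$, we have $u\le\varepsilon r$ on $B_r$. Thus every unit vector is a jump, and (i) follows from Corollary 1.

(c) From now on suppose $J<\infty$, and put

$$\omega(r):=r+\int_0^r\eta(1/\tau)\frac{d\tau}\tau.$$

This function is increasing and tends to $0$ with $r$. Let $u$ be $F$-subharmonic near $\overline B_r$ and differentiable at $0$, with $u(0)=0$. We claim that

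$$(5)\qquad m\ge1\ \text{ and }\ u\le mr\text{ on }\partial B_r\quad\Longrightarrow\quad|\nabla u(0)|\le m\exp\omega(r).$$

Put $s(\tau):=m\exp(\omega(r)-\omega(\tau))$ and $b(x):=\int_0^{|x|}s$. For $0<\tau<r$ we have $s(\tau)\ge1$, and so

$$-\frac{s'(\tau)}{s(\tau)}=1+\frac{\eta(1/\tau)}\tau>\frac1\tau\,\eta\Big(\frac{s(\tau)}\tau\Big).$$

By (4), $\nabla^2b\notin F$ on $B_r\setminus\{0\}$, so $u-b$ has no local maximum there. Since $u\le b$ at $0$ and on $\partial B_r$, it follows that $u\le b$ on $B_r$. Hence $|\nabla u(0)|\le s(0)$, which is (5).

(d) Let $f$ be $K$-Lipschitz and $F$-subharmonic near $\overline B_r(x)$, and differentiable at $x$. Fix a unit vector $e$ and a number $T\ge K+1$. Put

$$d:=\frac{f(x+re)-f(x)}r,\qquad u(y):=f(x+y)-f(x)+T\langle e,y\rangle.$$

For every unit vector $e'$,

$$\frac{u(re')}r\le d+K|e'-e|+T-\frac T2|e'-e|^2\le d+T+\frac{K^2}{2T}=:m.$$

Here $1\le m\le3T$, because $|d|\le K$. Since $|\nabla u(0)|\ge\langle\nabla f(x),e\rangle+T$, (5) yields

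$$\langle\nabla f(x),e\rangle\le d+\frac{K^2}{2T}+3T(\exp\omega(r)-1).$$

Given $\delta>0$, choose first $T$ and then $r_0=r_0(F,K,\delta)$ so that the last two terms have sum at most $\delta$ for all $r\le r_0$. Now pass to limits and convex combinations as in (1). For any $x$, any $r\le r_0$ and any $K$-Lipschitz $F$-subharmonic function $f$ on $B_r(x)$, we obtain

$$(6)\qquad f(y)\ge f(x)+\langle q,y-x\rangle-\delta|y-x|\qquad(y\in B_r(x),\ q\in\partial_cf(x)).$$

(e) Apply (6) to the functions in (2) with $\varepsilon\le r_0$. It gives $|z|\le\varepsilon+\delta$, so $0$ is the only jump.

Finally, let $f$ be locally Lipschitz and $F$-subharmonic. Adding two instances of (6) shows that, for each $\delta>0$, every point has a neighbourhood on which

$$\langle q-q',x-x'\rangle\ge-2\delta|x-x'|\qquad(q\in\partial_cf(x),\ q'\in\partial_cf(x')).$$

By Spingarn's theorem [16], this property characterizes the lower-$C^1$ functions among locally Lipschitz functions. □

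In case (ii), $\partial_cf$ is a singleton almost everywhere by Theorem 1(i), so it is minimal in the sense of [3]. For isotropic constraints there is thus no regime between universal minimality and generic maximality.

**Example 2.** For $\beta>0$ let $F_\beta$ consist of the matrices whose extreme eigenvalues satisfy

$$\lambda_{\max}\ge0,\qquad\lambda_{\min}\ge-\frac{\lambda_{\max}}{\log^\beta(\mathrm e^\beta+\lambda_{\max})}.$$

The function $\lambda/\log^\beta(\mathrm e^\beta+\lambda)$ increases, while its quotient by $\lambda$ decreases. So $F_\beta$ is admissible, and this function is its $\psi$. For $\beta\le1$, maximal subdifferentials are generic in $\mathcal N_C(F_\beta)$, although the negative eigenvalues are negligible beside the largest one when the Hessian is large. For $\beta>1$, every member of $\mathcal N_C(F_\beta)$ is lower-$C^1$.

*Remark 1.* For an admissible set that is neither a cone nor isotropic, Theorem 1 and Corollary 1 apply, but we have no formula for $W(F)$ beyond its definition.

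### 3. ELLIPTIC EQUATIONS

Solutions of an equation are not closed under maxima, so a different perturbation is needed. In this section $n\ge3$. Matrices carry the Frobenius norm, and $\|\cdot\|_n$ is the $L^n$ norm. For $\Lambda>1$ put

$$\Gamma_\Lambda:=\{M\in\mathbb S^n\mid\lambda_{\max}(M)+\Lambda\lambda_{\min}(M)<0<\Lambda\lambda_{\max}(M)+\lambda_{\min}(M)\}.$$

This is an open cone, invariant under orthogonal conjugation. It is connected: each member can be rotated continuously to a diagonal matrix with ordered entries, and those diagonal members form a convex set. Every compact set of indefinite matrices lies in some $\Gamma_\Lambda$.

The next lemma expresses the failure of gradient bounds for nondivergence equations. That phenomenon is due to Safonov [15], and Le, Sun and Tran [12] have shown that even $W^{1,1}$ bounds fail. We give a direct proof because we need compact support and an $L^n$ bound on the Hessian.

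**Lemma 3.** *There are constants $\Lambda>1$ and $c_0>0$, depending only on $n\ge3$, with the following property. For each $z\ne0$ there are $M\in\Gamma_\Lambda$, points $y_k\to0$, and functions $w_k\in C_c^\infty(R^n)$ with supports shrinking to $\{0\}$, such that*

$$M+\nabla^2w_k\in\Gamma_\Lambda\ \text{ and }\ |\nabla w_k|\le|z|\ \text{ on }R^n,\qquad\nabla w_k(y_k)\to z,\qquad\|\nabla^2w_k\|_n\le c_0|z|.$$

*Proof.* (a) Fix $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and put $\phi_i(y):=y_i^2\chi(y)$ for $i=1,2,3$. Let $H\ge2$ bound the absolute values of all second partial derivatives of the $\phi_i$, and put $\theta:=1/H$. For $0<\ell<1$ define

$$T_1x:=(x_1,x_2,x_3/\ell,x_4,\dots),\qquad T_2x:=2(x_1/\ell,x_2,x_3/\ell,x_4,\dots),\qquad T_3x:=4x/\ell.$$

Let $E_i:=\{|T_ix|<1\}$. Since $|x|\le|T_1x|\le|T_2x|/2\le|T_3x|/4$, we have $E_3\subset E_2\subset E_1\subset B_1$, and $\chi\circ T_i=1$ on $E_{i+1}$ for $i=1,2$. Set $Q(x):=x_1^2-\theta x_2^2$ and

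$$b:=\theta^2\,\phi_3\circ T_1-\frac{\theta^3}4\,\phi_1\circ T_2-\frac{\ell^2}{16}(\phi_1-\theta\phi_2)\circ T_3.$$

The first term equals $\theta^2x_3^2/\ell^2$ on $E_2$. The second equals $-\theta^3x_1^2/\ell^2$ on $E_3$, and the third equals $-Q$ on $B_{\ell/8}$. The second derivatives of $v:=Q+b$ therefore satisfy

$$\begin{aligned}
&v_{11}\ge2-\theta, &&v_{22}\le-\theta &&\text{outside }E_2,\\
&v_{33}\ge\theta^2/\ell^2, &&v_{22}\le-2\theta+\theta^2 &&\text{on }E_2\setminus E_3,\\
&v_{33}\ge2\theta^2/\ell^2-2H,\quad &&v_{11}\le2+2H-2\theta^3/\ell^2\quad &&\text{on }E_3.
\end{aligned}$$

Put $\kappa:=\theta^2/\ell^2$ and $d:=\ell/8$. Fix $\ell$ so small that $\gamma:=\kappa d\ge3$ and the two bounds in the last line are positive and negative respectively. The range of $\nabla^2v$ is then a compact set of indefinite matrices, and it contains $\nabla^2Q$. Choose $\Lambda$ so that $\Gamma_\Lambda$ contains this range. On $B_d$ we have

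$$(7)\qquad v(x)=\kappa(x_3^2-\theta x_1^2)=\kappa\,Q(Px),$$

where $P$ is a permutation of the coordinates.

(b) Put $b_j(x):=\kappa^jd^{2j}b(P^jx/d^j)$ and $S_k:=b_0+\dots+b_k$. The function $b_j$ has compact support in $B_{d^j}$, and

$$\kappa^jQ(P^jx)+b_j(x)=\kappa^jd^{2j}v(P^jx/d^j).$$

By (7) and induction, $Q+S_k$ has Hessian in $\Gamma_\Lambda$ everywhere and equals $\kappa^{k+1}Q\circ P^{k+1}$ on $B_{d^{k+1}}$.

Scaling gives $\|\nabla b_j\|_\infty=\gamma^j\|\nabla b\|_\infty$ and $\|\nabla^2b_j\|_n=\gamma^j\|\nabla^2b\|_n$. As $\gamma\ge3$,

$$m_k:=\|\nabla S_k\|_\infty\ge\tfrac12\gamma^k\|\nabla b\|_\infty,\qquad\|\nabla^2S_k\|_n\le\tfrac32\gamma^k\|\nabla^2b\|_n.$$

(c) Let $\tau_k:=|z|/m_k$, which tends to $0$. Put $w_k(x):=\tau_k^2S_k(x/\tau_k)$ and $M:=\nabla^2Q$. Then $M+\nabla^2w_k\in\Gamma_\Lambda$ and $\max|\nabla w_k|=|z|$. Also $\|\nabla^2w_k\|_n\le c_0|z|$, with $c_0:=3\|\nabla^2b\|_n/\|\nabla b\|_\infty$.

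Let $y_k$ maximize $|\nabla w_k|$. Along a subsequence, $\nabla w_k(y_k)$ converges to a vector of length $|z|$. One orthogonal change of variables, applied to $Q$ and to all the $w_k$, makes this vector $z$. □

Fix this $\Lambda$ and write $\Gamma:=\Gamma_\Lambda$. Let $\mathcal E_C^\circ$ consist of the functions that are smooth near $\overline A$ and satisfy $\nabla f\in\operatorname{int}C$ and $\nabla^2f\in\Gamma$ on $\overline A$. It contains $\langle c,\cdot\rangle+tQ$ for $c\in\operatorname{int}C$ and small $t>0$. Let $\mathcal E_C$ be its closure in the Banach space of bounded continuous functions on $A$ with Hessian in $L^n(A)$, normed by

$$\|f\|:=\sup_A|f|+\|\nabla^2f\|_{L^n(A)}.$$

Step (a) of the next proof is an elementary instance of Gromov's local flexibility principle (see [2]).

**Lemma 4.** *Let $U\subset A$ and $V\subset\operatorname{int}C$ be nonempty and open. The functions $g\in\mathcal E^\circ_C$ with $\nabla g(U)\cap V\ne\emptyset$ are dense in $\mathcal E_C$.*

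*Proof.* (a) Let $f\in\mathcal E_C^\circ$, $x\in A$ and $M\in\Gamma$. We first make the Hessian equal to $M$ near $x$, staying in $\mathcal E_C^\circ$ and keeping $\nabla f(x)$. The perturbation will have arbitrarily small norm and support.

Take $x=0$, and let $f_2$ be the second order Taylor polynomial of $f$ at $0$. The functions $f+\chi(\cdot/r)(f_2-f)$ tend to $f$ in $C^2$ as $r\downarrow0$. So we may assume that $\nabla^2f$ is a constant $M_0$ near $0$.

If the segment $[M_0,M_1]$ lies in $\Gamma$, add the function $\frac12\zeta_L(y)\langle(M_1-M_0)y,y\rangle$. By (3), on its support the new Hessian is

$$M_0+\zeta_L(M_1-M_0)+O(1/L).$$

For large $L$ this lies in $\Gamma$, and it equals $M_1$ near $0$. The added function tends to $0$ both in $C^1$ and in norm. Since $\Gamma$ is open and connected, finitely many such segments lead from $M_0$ to $M$.

(b) Let $f\in\mathcal E_C^\circ$, $x\in A$ and $z\ne0$, with $\overline B_{|z|}(\nabla f(x))\subset\operatorname{int}C$. Let $\delta>0$. Apply (a) with the matrix $M$ of Lemma 3, and then add $w_k(\cdot-x)$ for a large $k$. We obtain $g\in\mathcal E^\circ_C$, equal to $f$ outside $B_\delta(x)$, and a point $x'\in A\cap B_\delta(x)$, such that

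$$\sup|g-f|<\delta,\qquad|\nabla g(x')-\nabla f(x)-z|<\delta,\qquad\|\nabla^2(g-f)\|_n\le2c_0|z|.$$

(c) It suffices to approximate a given $f_0\in\mathcal E_C^\circ$. Choose $x_0\in U$, and choose $q\in V$ different from $p:=\nabla f_0(x_0)$. For a large integer $m$ put $z:=(q-p)/m$. Apply (b) $m$ times, passing from $(f_{j-1},x_{j-1})$ to $(f_j,x_j)$ with tolerance $\delta_j$. Since $[p,q]\subset\operatorname{int}C$, every step is permitted if $m$ is large and $\sum\delta_j$ is small. We can also ensure that $x_m\in U$, that $\nabla f_m(x_m)\in V$, and that $\sup|f_m-f_0|<1/m$.

Put $Z_j:=\nabla^2(f_j-f_0)$. The function $Z_{j-1}$ is bounded and is known before $\delta_j$ is chosen. So we may also require its $L^n$ norm on $B_{\delta_j}(x_{j-1})$ to be at most $c_0|z|$. As $Z_j=Z_{j-1}$ outside that ball,

$$\|Z_j\|_n^n\le\|Z_{j-1}\|_n^n+(3c_0|z|)^n.$$

Hence $\|Z_m\|_n^n\le m^{1-n}(3c_0|q-p|)^n$, which tends to $0$ as $m\to\infty$. □

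**Theorem 4.** *Let $n\ge3$ and let $C$ be a convex body. Every $f\in\mathcal E_C$ lies in $\mathcal N_C\cap W^{2,n}(A)$ and satisfies*

$$(8)\qquad\operatorname{tr}(a(x)\nabla^2f(x))=0\quad\text{almost everywhere in }A,$$

*for some measurable symmetric matrix function $a$, depending on $f$, with $I\le a\le n\Lambda I$. The set*

$$\{f\in\mathcal E_C\mid\partial_cf\equiv C\text{ on }A\}$$

*is residual in the complete space $\mathcal E_C$, and in particular is nonempty.*

*Proof.* (a) Passing to limits shows that $f\in\mathcal N_C\cap W^{2,n}(A)$ and that $M:=\nabla^2f(x)\in\overline\Gamma$ for almost every $x$. If $\operatorname{tr}M=0$, take $a(x):=I$. If $\operatorname{tr}M>0$, let $P_-$ be the orthogonal projection onto the sum of the negative eigenspaces of $M$, and take

$$a(x):=I+\frac{\operatorname{tr}M}{|\operatorname{tr}(P_-M)|}\,P_-.$$

The fraction is at most $(n-1)\lambda_{\max}/|\lambda_{\min}|\le(n-1)\Lambda$. If $\operatorname{tr}M<0$, do the same with $-M$. This defines $a(x)$ as a Borel function of $M$, and (8) holds.

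(b) The category argument follows [5]. Let $U$ run through a countable base of nonempty open subsets of $A$, let $v$ run through a countable dense set of unit vectors, and let $k\ge1$. Consider the set of $f\in\mathcal E_C$ such that

$$f(y+tv)-f(y)>t\,(\sigma_C(v)-1/k)\quad\text{for some }t>0\text{ and }y\text{ with }y,\,y+tv\in U.$$

This set is open. It is dense by Lemma 4, applied with $V:=\{q\in\operatorname{int}C\mid\langle q,v\rangle>\sigma_C(v)-1/k\}$.

A function lying in all these sets has $f^0(x;v)\ge\sigma_C(v)$ for every $x\in A$ and each chosen $v$, hence for all $v$. Since $\partial_cf\subset C$, it follows that $\partial_cf\equiv C$. □

Nowhere $C^1$ Lipschitz solutions are known for elliptic systems in divergence form, by the work of Müller and Šverák [14]. Theorem 4 produces them for a scalar nondivergence equation, as strong solutions and with a prescribed constant subdifferential.

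Both the dimension and the exponent in Theorem 4 are best possible. For $n=2$, every $W^{2,2}$ solution of a uniformly elliptic equation (8) has a locally Hölder continuous gradient, by Morrey's estimate [13]. In every dimension, a function in $W^{2,p}$ with $p>n$ is $C^1$.
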